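# Guaranteed Sequential Estimation of the Mean in Random Coefficient Autoregressive Models

Claude

*Autonomous unpublished manuscript*

## 1. Introduction

Suppose that a mean $\mu$ is to be located within a distance $d$, with error probability at most $\alpha$. For independent normal observations with known variance $\sigma^2$ this takes about $z^2\sigma^2/d^2$ observations, where $z=\Phi^{-1}(1-\alpha/2)$. When the distribution is unknown, the rule of Chow and Robbins (1965) has an error probability tending to $\alpha$ as $d\to0$. At a given $d$ it promises nothing, and no other rule can. As Bahadur and Savage (1956) showed, a rare and remote value can move the mean arbitrarily far without appearing in the sample.

The Chow–Robbins method was carried to autoregression by Sriram (1987) and to simulation output by Glynn and Whitt (1992). Jacob (1998), our starting point, developed it for two nonlinear Markov models: the minification process and the random coefficient autoregressive (RCAR) process. Karmakar and Mukhopadhyay (2019) treat risk efficiency in vector RCAR models, and Blanchet, Glynn and Yang (2026) obtain fixed-width intervals under infinite variance.

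All these results are asymptotic. Non-asymptotic intervals for a mean use prior information, such as normality (Stein, 1945), a known range (Romano and Wolf, 2000) or a kurtosis bound (Hickernell et al., 2013). See Hammouda, Minsker and Ndaoud (2026) for recent work on what is needed. For Markov chains on general state spaces, a known convergence bound is usually required as well, as in Jerison (2026).

We show that the RCAR model needs no such information. With the laws of the coefficients and errors unknown, we prove the following.

1. If the sum of the autoregressive coefficients is constant, the Bahadur–Savage obstruction remains (Theorem 2.1).
2. In the first order model this is the only obstruction. One procedure has error probability at most $\alpha$ for every $d$ and every law. Whenever the coefficient is random, it takes $O(d^{-2}\log(1/\alpha))$ observations on average. **Only first moments are assumed** (Theorem 3.1).
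3. For every order, the same dichotomy holds at laws whose coefficients and errors have finite variances. The sample size is $O(d^{-2})$ when they have finite fourth moments (Theorem 4.1).
4. At nonsingular normal laws we find the smallest possible expected sample size, with its exact constant as $d\to0$ and then $\alpha\to0$, and we attain it (Theorem 5.1).

The reason is that $\mu$ has two descriptions. It is the stationary mean, and it is also the state at which the random coefficient has no effect. Rare values can conceal the first description but not the second.

Several ingredients are borrowed. Identification through independence is in the tradition of Kotlarski (1967); see also Gaillac and Gautier (2021). Regression on second moments is used by Nicholls and Quinn (1982) and Beran and Hall (1992). Minimum distance fitting of random coefficient laws is due to Beran and Millar (1994). We project a confidence set for the law onto a functional as in Donoho (1988), and use an exponential inequality of the kind found in Catoni (2012). The main new steps are the three-point identity of Lemma 3.1, the stability bound of Lemma 3.3 and the truncation of Lemma 4.2.

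Section 2 describes the model and proves the negative result. Sections 3 and 4 treat the first order and general order models. Efficiency is studied in Section 5.

## 2. The Model and its Properties

The RCAR($p$) model is

$$X_i-\mu=\sum_{j=1}^pA_{ij}(X_{i-j}-\mu)+\varepsilon_i,\qquad i=1,2,\dots \tag{2.1}$$

We assume the following.

a1) The $\varepsilon_i$ are iid and nondegenerate, with mean zero.

a2) The vectors $A_i=(A_{i1},\dots,A_{ip})$ are iid and integrable.

a3) The two sequences are independent.

a4) The companion matrices $M_i$ of the $A_i$ satisfy $E\|M_r\cdots M_1\|<1$ for some $r$.

For $p=1$, (2.1) is model (4.2.1) of Jacob (1998) with $A_i=b+\beta_i$. Condition a4) then reads $E|A|<1$, which is weaker than the condition $b^2+\operatorname{Var}\beta<1$ used there.

Let $\Theta_p$ be the set of all $\theta=(\mu,\text{law of }A,\text{law of }\varepsilon)$ satisfying a1)–a4). Write $\mathbf 1=(1,\dots,1)$, $S=A\cdot\mathbf 1$ and $\mathbf X_i=(X_i,\dots,X_{i-p+1})$. The starting value $\mathbf X_0$ is fixed, known and arbitrary. Throughout, $0<d\le1$ and $0<\alpha\le1/2$. The positive constants $K$ and $c$ depend only on the true $\theta$ and on $\mathbf X_0$, and may change from line to line.

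By a4), $E\|M_n\cdots M_1\|\le K\varrho^n$ for some $\varrho<1$. Iterating (2.1) shows that $\sup_iE|\mathbf X_i|<\infty$ and that there is a unique stationary law $\pi$, with mean $\mu\mathbf 1$. Let $U+\mu\mathbf 1$ have law $\pi$, and let $\pi_n$ be the empirical law of $\mathbf X_0,\dots,\mathbf X_{n-1}$.

A procedure consists of a stopping time $N\le\infty$ and an estimate $T$ computed on stopping. We call it **guaranteed** if

$$P_\theta[N<\infty,\ |T-\mu|>d]\le\alpha\quad\text{for every }\theta\in\Theta_p. \tag{2.2}$$

The problem is to determine where such a procedure can stop, and how soon.

**Theorem 2.1:** If $S$ is degenerate under $\theta$, then every guaranteed procedure has $P_\theta[N<\infty]\le\alpha$.

We give two lemmas. The first yields this theorem, and the second is used in the later sections.

**Lemma 2.1:** A guaranteed procedure also satisfies the inequality in (2.2) when the errors in (2.1) have a finite nonzero mean $a$.

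**Proof:** Replace $\varepsilon_i$ by $\varepsilon_i-a\zeta_i/\eta$, where the $\zeta_i$ are Bernoulli($\eta$) variables independent of each other and of everything else. The new model is in $\Theta_p$ and has the same $\mu$. The two paths agree up to time $n$ with probability at least $1-n\eta$. Hence $P[N\le n,\ |T-\mu|>d]\le\alpha+n\eta$. Let $\eta\to0$ and then $n\to\infty$. ∎

**Lemma 2.2:** For each weak neighbourhood $\mathcal V$ of $\pi$, $P[\pi_n\notin\mathcal V]=O(n^{-2})$.

**Proof:** It suffices to treat $\pi_ng-\pi g$ for one bounded Lipschitz function $g$. Let $\mathsf P$ be the transition operator. Running two paths with the same coefficients and errors gives

$$|\mathsf P^kg(x)-\pi g|\le K_g\min\{1,\varrho^k(1+|x|)\}.$$

So $h=\sum_{k\ge0}(\mathsf P^kg-\pi g)$ satisfies $|h(x)|\le K_g\log(2+|x|)$, and

$$n(\pi_ng-\pi g)=h(\mathbf X_0)-h(\mathbf X_n)+\sum_{i=1}^n[h(\mathbf X_i)-\mathsf Ph(\mathbf X_{i-1})].$$

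The fourth moments of $h(\mathbf X_i)$ are bounded. By Burkholder's inequality the right side has fourth moment $O(n^2)$. Now apply Markov's inequality. ∎

**Proof of Theorem 2.1:** Let $S\equiv s$. The process is unchanged if $\mu$ is replaced by any $m$ and $\varepsilon_i$ by $\varepsilon_i+(\mu-m)(1-s)$. By Lemma 2.1, $P_\theta[N<\infty,\ |T-m|>d]\le\alpha$. Let $m\to\infty$. ∎

Both of our procedures have the following form. For each $n\ge1$ and $L\ge1$ we construct a set $\mathcal C(n,L)$ from the first $n$ observations, such that

$$P_\theta[\mu\notin\mathcal C(n,L)]\le3e^{-L}\quad\text{for every }\theta\in\Theta_p. \tag{2.3}$$

Put $n_j=j\lceil d^{-2}\rceil$ and $L_j=\log\{3j(j+1)/\alpha\}$, and define

$$J=\inf\{j\ge1:\operatorname{diam}\mathcal C(n_j,L_j)\le2d\},\qquad N=n_J. \tag{2.4}$$

The estimate $T$ is the midpoint of the infimum and supremum of the last set. An empty set has diameter zero and gives $T=0$. Since $\sum_j3e^{-L_j}=\alpha$, (2.3) implies (2.2).

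## 3. Sequential Interval Estimation in the RCAR(1) Model

Let $p=1$. The conditional characteristic function of $X_i$ given $X_{i-1}=x$ is

$$\phi_x(s)=e^{\mathrm is\mu}\,\phi_A(s(x-\mu))\,\phi_\varepsilon(s).$$

Since $E|A|<1$, every member of $\Theta_1$ satisfies

$$|\phi_x(s)-\phi_{y}(s)|\le|s|\,|x-y|. \tag{3.1}$$

Quantities belonging to a candidate $\tilde\theta\in\Theta_1$ carry a tilde. Let $\|\cdot\|$ be the $L^2$ norm for the standard normal law on the plane. Define

$$\Delta_{\tilde\theta}(z,s)=\frac1n\sum_{i=1}^n1\{X_{i-1}\le z\}\big[e^{\mathrm isX_i}-\tilde\phi_{X_{i-1}}(s)\big],$$

$$\mathcal C(n,L)=\big\{\tilde\mu:\ \tilde\theta\in\Theta_1,\ \|\Delta_{\tilde\theta}\|<3\sqrt{L/n}\big\}. \tag{3.2}$$

The norm is continuous in $\tilde\theta$ under weak convergence. The end points of this set can therefore be computed over a countable dense subset of $\Theta_1$, and are measurable.

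**Theorem 3.1:** Consider the procedure given by (2.4) and (3.2).

i. It is guaranteed on $\Theta_1$.

ii. If $A$ is nondegenerate, then $EN\le Kd^{-2}\log(1/\alpha)$ for all $d$ and $\alpha$.

iii. If $A$ is nondegenerate and an estimator $\hat\theta_n$ minimizes $\|\Delta_{\tilde\theta}\|$ to within $1/n$, then $\hat\mu_n-\mu=O_P(n^{-1/2})$.

The errors may be discrete or asymmetric, and $A$ and $\varepsilon$ may lack all moments of order above one. The proof rests on three lemmas. For $x=(x_1,x_2,x_3)$, with indices read modulo 3, put

$$H_\theta(x,t,m)=\prod_{j=1}^3\phi_{x_j}\big(t(x_{j+1}-m)\big)-\prod_{j=1}^3\phi_{x_j}\big(t(x_{j-1}-m)\big).$$

**Lemma 3.1:** $H_\theta(x,t,\mu)=0$ for all $\theta$, $x$ and $t$.

**Proof:** Write $u_j=x_j-\mu$ and $v_j=x_j-m$. Then

$$H_\theta=\Big[\prod_je^{\mathrm it\mu v_j}\phi_\varepsilon(tv_j)\Big]\Big[\prod_j\phi_A(tu_jv_{j+1})-\prod_j\phi_A(tu_{j+1}v_j)\Big]. \tag{3.3}$$

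The second bracket vanishes when $v=u$. ∎

In other words, if $Y_1,Y_2,Y_3$ are independent successors of any three states, then $u_2Y_1+u_3Y_2+u_1Y_3$ and $u_3Y_1+u_1Y_2+u_2Y_3$ have the same law. The next lemma shows that $\mu$ is the only root of this identity, and that it is a simple root. Let $\mathcal X$ be the support of $\pi$.

**Lemma 3.2:** Let $A$ be nondegenerate.

1. If $H_\theta(x,t,m)=0$ for all $x\in\mathcal X^3$ and all $t$, then $m=\mu$.
2. There exist $x\in(\mathcal X\setminus\{\mu\})^3$ and $t$ such that $\partial_mH_\theta(x,t,\mu)\ne0$.

**Proof:** The variable $U$ has the law of $AU+\varepsilon$, with $A$, $U$, $\varepsilon$ independent. If its support had $k<\infty$ points, that of $AU+\varepsilon$ would have at least $k+1$. So $\mathcal X$ is infinite. Since $EU=0$, $U$ takes both signs. Hence $\mathcal X$ is unbounded in both directions if $A$ is unbounded.

Near zero, $\psi=\log\phi_A$ is continuously differentiable. The function $f=-\operatorname{Re}\psi$ is even and $f(0)=0$. Since $A$ is nondegenerate, $f>0$ on a punctured neighbourhood of zero. Put $V=(u_2-u_1)(u_3-u_1)(u_3-u_2)$.

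*Part 1.* Suppose first that $\gamma=\operatorname{Var}A<\infty$, so that $f(s)=\gamma s^2/2+o(s^2)$. For small $t$, the two products in the second bracket of (3.3) are equal. Comparing their moduli as $t\to0$ gives

$$0=\sum_j(u_j^2v_{j+1}^2-u_{j+1}^2v_j^2)=2(m-\mu)V.$$

Taking three distinct points, we get $m=\mu$.

Now let $\gamma=\infty$ and suppose that $m\ne\mu$. Choose $x_1<\min(m,\mu)$ and $x_2>\max(m,\mu)$ in $\mathcal X$. In (3.3) put $t=s/x_3$ and let $x_3\to\infty$ in $\mathcal X$. For small $s$ we have $\phi_\varepsilon(s)\neq0$, so

$$\phi_A(su_2)\phi_A(sv_1)=\phi_A(sv_2)\phi_A(su_1).$$

Thus $f(su_1)-f(sv_1)=f(su_2)-f(sv_2)$ for $0<s\le s_0$, with $s_0$ small. Integrate against $ds/s$ over $(\eta,s_0)$ and let $\eta\to0$. Since $f$ is continuous and $f(0)=0$, we get

$$\int_{s_0|v_1|}^{s_0|u_1|}\frac{f(r)}r\,dr=\int_{s_0|v_2|}^{s_0|u_2|}\frac{f(r)}r\,dr .$$

But $|u_1|-|v_1|=\mu-m$ and $|u_2|-|v_2|=m-\mu$. The two integrals are therefore nonzero and of opposite signs, a contradiction.

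*Part 2.* Let $t\ne0$, and let all $tu_j$ and $tu_ju_{j+1}$ be small. By (3.3), $\partial_mH_\theta(x,t,\mu)$ is a nonzero multiple of

$$G(t)=\sum_j(u_{j+1}-u_j)\,\psi'(tu_ju_{j+1}).$$

If $\gamma<\infty$, then $\psi'(s)=\mathrm iEA-\gamma s+o(s)$, and $G(t)=-\gamma Vt+o(t)$. Any three distinct points of $\mathcal X\setminus\{\mu\}$ will do.

If $\gamma=\infty$, fix $x_1,x_2\in\mathcal X$ with $0<|u_1|<|u_2|$. If the assertion failed, $G(s/u_3)/u_3$ would vanish for small $s\ne0$ and large $x_3\in\mathcal X$. In the limit, $\psi'(su_2)=\psi'(su_1)$. Iterating this relation and using continuity at zero, we find $\psi'\equiv\mathrm iEA$ near zero. Then $f\equiv0$ near zero, a contradiction. ∎

For a probability measure $\nu$ on the line, put

$$D(x,s)=\tilde\phi_x(s)-\phi_x(s),\qquad W(z,s)=\int_{x\le z}D(x,s)\,\nu(dx),\qquad\delta_\nu(\tilde\theta)=\|W\|.$$

**Lemma 3.3:** Let $A$ be nondegenerate. There exist $c>0$ and a weak neighbourhood $\mathcal V$ of $\pi$ such that

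$$\delta_\nu(\tilde\theta)\ge c\min(1,|\tilde\mu-\mu|)\qquad\text{for all }\nu\in\mathcal V,\ \tilde\theta\in\Theta_1.$$

**Proof:** Let $\delta(s)$ be the $L^2$ norm of $W(\cdot,s)$ for the standard normal law. If $g$ is Lipschitz and vanishes outside $[-M,M]$, Fubini's theorem gives

$$\Big|\int gD(\cdot,s)\,d\nu\Big|=\Big|\int g'(z)W(z,s)\,dz\Big|\le K_M\operatorname{Lip}(g)\,\delta(s). \tag{3.4}$$

Let $w\ge0$ be a tent function and take $g=w\overline{D(\cdot,s)}$. By (3.1),

$$\int w|D(\cdot,s)|^2d\nu\le K_w(1+|s|)\,\delta(s). \tag{3.5}$$

Neither constant depends on $\tilde\theta$ or $\nu$.

*Step 1: $\tilde\mu$ near $\mu$.* Since $A$ and $\varepsilon$ are integrable, $\partial_mH_\theta$ is jointly continuous. By part 2 of Lemma 3.2 we can choose tent functions $w_1,w_2,w_3$ centred at points of $\mathcal X$, a compact interval $\mathcal T$ of positive length, a complex number $\zeta$ of modulus one, and $\eta>0$, such that

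$$\operatorname{Re}\{\zeta\,\partial_mH_\theta(x,t,m)\}\ge c,\qquad|x_j-m|\ge\eta$$

whenever each $x_j\in\operatorname{supp}w_j$, $t\in\mathcal T$ and $|m-\mu|\le\eta$.

Let $\langle\cdot\rangle$ denote integration against $1_{\mathcal T}(t)\,dt\prod_jw_j(x_j)\nu(dx_j)$. For $\nu$ near $\pi$, the mass of this measure is bounded below. If $|\tilde\mu-\mu|\le\eta$, then Lemma 3.1, applied to $\theta$ and to $\tilde\theta$, gives

$$c|\tilde\mu-\mu|\le|\langle H_\theta(\cdot,\cdot,\tilde\mu)\rangle|=|\langle H_{\tilde\theta}(\cdot,\cdot,\tilde\mu)-H_\theta(\cdot,\cdot,\tilde\mu)\rangle|. \tag{3.6}$$

Substitute $\tilde\phi=\phi+D$ and expand, writing $v_j=x_j-\tilde\mu$. A typical term with one factor $D$ is

$$D(x_1,tv_2)\,\phi_{x_2}(tv_3)\,\phi_{x_3}(tv_1).$$

Integrate it first over $x_1$, using (3.4) with $g(x_1)=w_1(x_1)\phi_{x_3}(t(x_1-\tilde\mu))$. The Lipschitz constant of $g$ is bounded because the true $A$ and $\varepsilon$ are integrable. The result is at most $K\delta(tv_2)$.

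Since $|D|\le2$, a term with two or three factors $D$ is bounded by a sum of squares $|D(x_j,tv_{j\pm1})|^2$. Integrating such a square over $x_j$ gives at most $K\delta(tv_{j\pm1})$, by (3.5).

Finally, each $|v_j|$ is bounded away from zero and infinity, so $\int_{\mathcal T}\delta(tv_j)\,dt\le K\delta_\nu(\tilde\theta)$. The right side of (3.6) is thus at most $K\delta_\nu(\tilde\theta)$.

*Step 2: all other $\tilde\mu$.* It remains to show that $\nu_k\to\pi$ and $\delta_{\nu_k}(\theta_k)\to0$ imply $\mu_k\to\mu$. Passing to subsequences, assume that $\mu_k\to m\in[-\infty,\infty]$ and that $\delta_k(s)\to0$ for almost every $s$.

Fix $x\in\mathcal X$. Apply (3.5) with arbitrarily narrow tents at $x$, and use (3.1). This gives $\phi^{(k)}_x(s)\to\phi_x(s)$ for almost every $s$. The usual tightness bound for characteristic functions involves only their integrals near zero, so the corresponding laws are tight, and hence converge weakly. Therefore $\phi_x^{(k)}\to\phi_x$ locally uniformly.

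If $m$ is finite, the identity $H_{\theta_k}(x,t,\mu_k)=0$ passes to the limit on $\mathcal X^3$. Lemma 3.2 gives $m=\mu$.

Suppose that $m$ is infinite. Let $A_k^\circ$ and $\varepsilon_k^\circ$ be the independent symmetrizations of the coefficient and error under $\theta_k$. Since $|\phi_{A_k}(s(x-\mu_k))|\ge|\phi_x^{(k)}(s)|$, the sequence $(x-\mu_k)A_k^\circ$ is tight. So $A_k^\circ\to0$ in probability.

Now $|\phi_x^{(k)}|^2$ is the characteristic function of $(x-\mu_k)A_k^\circ+\varepsilon_k^\circ$. It follows that $|\phi_{x_1}|=|\phi_{x_2}|$ for all $x_1,x_2\in\mathcal X$. Choose these points with $0<|u_1|<|u_2|$. Then $f(su_1)=f(su_2)$ for small $s$, and iteration gives $f\equiv0$ near zero. This contradicts the nondegeneracy of $A$. ∎

**Proof of Theorem 3.1:** We use Theorem 3.5 of Pinelis (1994): a martingale $Z_n$ in a separable Hilbert space, with $Z_0=0$ and increments of norm at most $b$, satisfies $P[\|Z_n\|\ge r]\le2\exp\{-r^2/(2nb^2)\}$. Under $\theta$, $n\Delta_\theta$ is such a martingale with $b=2$. Hence

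$$P\big[\|\Delta_\theta\|\ge3\sqrt{L/n}\big]\le2e^{-L}. \tag{3.7}$$

This gives (2.3) and part (i).

For $\nu=\pi_n$ we have $W=\Delta_\theta-\Delta_{\tilde\theta}$. By (3.7) and Lemmas 2.2 and 3.3, outside an event of probability at most $2e^{-L_j}+Kn_j^{-2}$, every $\tilde\mu\in\mathcal C(n_j,L_j)$ satisfies

$$c\min(1,|\tilde\mu-\mu|)<6d\sqrt{L_j/j}.$$

There is a $j_0\le K\log(1/\alpha)$ such that the right side is at most $cd$ for all $j\ge j_0$. For these $j$, $P[J>j]\le Kj^{-2}$. Thus $EJ\le j_0+K$, which proves (ii).

For (iii), note that $\delta_{\pi_n}(\hat\theta_n)\le2\|\Delta_\theta\|+1/n=O_P(n^{-1/2})$, and apply the same two lemmas. ∎

## 4. Sequential Interval Estimation in the RCAR(p) Model

Lemma 3.1 uses the fact that the state is a scalar. For general $p$ we use truncated second moments instead, with a bias bound computed from the data.

Write $\xi(x)=(x,1)\in\mathbb R^{p+1}$ and put

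$$e_i=\frac{\xi(\mathbf X_{i-1})}{|\xi(\mathbf X_{i-1})|},\qquad y_i=\frac{X_i}{|\xi(\mathbf X_{i-1})|},\qquad C_i=\big(A_i,\ \mu(1-A_i\cdot\mathbf 1)+\varepsilon_i\big).$$

Then $y_i=C_i\cdot e_i$. Let $\xi_m=\xi(m\mathbf 1)$. The variable $C\cdot\xi_\mu=\mu+\varepsilon$ is independent of $A$. So if $C$ has mean $a$ and second moment matrix $Q$, the following holds with $m=\mu$:

$$\text{the first }p\text{ coordinates of }\Sigma\xi_m\text{ vanish, where }\Sigma=Q-aa^T. \tag{4.1}$$

Let $o=(1,\dots,1,0)$. When $o^T\Sigma o\neq0$, (4.1) implies

$$m=-\,o^T\Sigma\xi_0\,/\,o^T\Sigma o. \tag{4.2}$$

At the true moments, the denominator is $\operatorname{Var}S$.

Given $n$ and $L$, set $\lambda=\sqrt{L/n}$ and $R^2=\sqrt n/L$. Let $\bar y_i$ be $y_i$ clipped to $[-R,R]$, and let $\mathbb P_n$ denote the average over the pairs $(e_i,\bar y_i)$, $i\le n$. With $B$ ranging over symmetric matrices of Frobenius norm one, define

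$$\kappa_n=\min_B\mathbb P_n(e^TBe)^2,\qquad\rho=\frac2n\big(L+\#\{i\le n:|y_i|>R\}\big),\qquad\beta=115R^2\rho\,\kappa_n^{-3/2}.$$

Note that $\kappa_n\le1$. If $\kappa_n=0$ or $R<1$, we take $\mathcal C(n,L)=\mathbb R$.

Otherwise we use test functions $g(e,y)=w_0(e)+w_1(e)y+w_2(e)y^2$, with each $w_l$ continuous on the unit sphere. For such a function, write

$$\|g\|=\sum_l\sup|w_l|,\qquad g^{a,Q}(e)=w_0(e)+w_1(e)\,a\cdot e+w_2(e)\,e^TQe.$$

List as $g_1,g_2,\dots$ those whose $w_l$ are polynomials with rational coefficients. Begin the list with the *basic* functions $\frac12e^{(j)}y$ and $\frac12e^{(j)}e^{(l)}y^2$, where $e^{(j)}$ are the coordinates of $e$. The remaining functions are needed only in Section 5. Put

$$b_k=\frac{\|g_k\|}{\sqrt L},\qquad r_k=\lambda\Big[\frac{\mathbb P_ng_k^2}{2(1-b_k)}+1+\frac{\log(k^2+k)}L\Big].$$

A triple $(m,a,Q)$, with $Q$ symmetric, is *admissible* if it satisfies (4.1) and

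$$|\mathbb P_n(g_k-g_k^{a,Q})|\le r_k+\beta\|g_k\|\quad\text{for all }k\text{ with }b_k\le\tfrac12. \tag{4.3}$$

The basic functions always have $b_k\le\frac12$. Let $\mathcal C(n,L)$ be the set of $m$ occurring in admissible triples.

**Theorem 4.1:** Consider the procedure (2.4) based on these sets.

i. It is guaranteed on $\Theta_p$.

ii. If $S$ is nondegenerate and $E|A|^2+E\varepsilon^2<\infty$, then $EN<\infty$ for all $d$ and $\alpha$.

iii. If $S$ is nondegenerate and $E|A|^4+E\varepsilon^4<\infty$, then $\limsup_{d\to0}d^2EN\le K\log(1/\alpha)$.

Part (i) does not assume that second moments exist. In (ii) and (iii), the stationary process itself may have infinite variance. Four lemmas prepare the proof.

**Lemma 4.1:** If $S$ is nondegenerate, then $P[\kappa_n<c]\le Kn^{-2}$ for some $c>0$.

**Proof:** By Lemma 2.2 and compactness, it suffices to show that no nonzero polynomial $q$ of degree at most two vanishes $\pi$-almost everywhere. Suppose that one does. Shifting time in the stationary process, we may assume that $q(\mathbf X_i)$ involves $X_i$. Write it as $q_2X_i^2+q_1X_i+q_0$, where $q_2$ is a constant and $q_1,q_0$ are polynomials in earlier values.

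Given the past, $X_i$ has at least two support points. This rules out degree one, so $\pi$ is not carried by an affine hyperplane.

The vectors $u$ for which $A\cdot u$ is degenerate form a linear subspace not containing $\mathbf 1$. Hence, with positive probability, $X_i$ is conditionally a sum of two independent nondegenerate variables, and has at least three support points. This forces $q_2=0$, and then $q_1=0$ almost surely. But $q_1$ is then a nonzero polynomial of degree at most one, which is impossible. ∎

**Lemma 4.2:** Let $\theta\in\Theta_p$ and $R\ge1$. Let $e_1,\dots,e_n$ be fixed unit vectors with $\kappa_n>0$, and suppose that $n^{-1}\sum_iP[|C\cdot e_i|>R]\le\rho$. Then there exist $a,Q$ satisfying (4.1) with $m=\mu$ such that, for every test function $g$,

$$\Big|\frac1n\sum_i\big[Eg(e_i,\overline{C\cdot e_i})-g^{a,Q}(e_i)\big]\Big|\le115R^2\rho\,\kappa_n^{-3/2}\|g\|.$$

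Here the bar denotes clipping.

**Proof:** For a unit vector $v$, taking $B=vv^T$ gives $n^{-1}\sum_i(v\cdot e_i)^4\ge\kappa_n$. So a fraction at least $\kappa_n/2$ of the indices satisfy $(v\cdot e_i)^4\ge\kappa_n/2$. Put $R_1=R(2/\kappa_n)^{1/4}$ and apply this to $v=C/|C|$. We obtain

$$\eta:=P[|C|>R_1]\le2\rho/\kappa_n.$$

We now truncate $C$ without destroying the independence of $A$ and $\varepsilon$. Regard $C=C(A,\varepsilon)$ as an affine function of its arguments, and suppose first that $\eta\le1/2$. By Fubini's theorem there is a point $(A^0,\varepsilon^0)$ with $|C(A^0,\varepsilon^0)|\le R_1$ and

$$P[|C(A,\varepsilon^0)|>R_1]+P[|C(A^0,\varepsilon)|>R_1]\le\frac{2\eta}{1-\eta}\le4\eta.$$

Let $A^*=A$ if $|C(A,\varepsilon^0)|\le R_1$, and $A^*=A^0$ otherwise. Let $\varepsilon^*=\varepsilon$ if $|C(A^0,\varepsilon)|\le R_1$, and $\varepsilon^*=\varepsilon^0$ otherwise. Then $A^*$ and $\varepsilon^*$ are independent, and

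$$C^*:=C(A^*,\varepsilon^*)=C(A^*,\varepsilon^0)+C(A^0,\varepsilon^*)-C(A^0,\varepsilon^0).$$

Thus $|C^*|\le3R_1$ and $P[C^*\ne C]\le4\eta$. If $\eta>1/2$, the constant $C^*=C(0,-\mu)=0$ has the same properties.

Take $a=EC^*$ and $Q=EC^*C^{*T}$. Independence gives (4.1) with $m=\mu$. The probability that $\overline{C\cdot e_i}\ne C^*\cdot e_i$, averaged over $i$, is at most $4\eta+\rho\le9\rho/\kappa_n$. On this event the two values of $g$ differ by at most $9R_1^2\|g\|$. Since $81\sqrt2<115$, the bound follows. ∎

The next lemma and the proof of the theorem both use the following event. Let $\mathcal F_i$ be the history up to time $i$, and put $\mathbb Q_ng=n^{-1}\sum_iE[g(e_i,\bar y_i)\mid\mathcal F_{i-1}]$. For $R\ge1$, with probability at least $1-3e^{-L}$,

$$|\mathbb P_ng_k-\mathbb Q_ng_k|\le r_k\ \text{ whenever }b_k\le\tfrac12,\qquad\frac1n\sum_iP[|y_i|>R\mid\mathcal F_{i-1}]\le\rho. \tag{4.4}$$

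To verify this, let $x_i=\pm\lambda g_k(e_i,\bar y_i)$. Then $|x_i|\le b_k$, so $\log(1+x_i)\ge x_i-x_i^2/\{2(1-b_k)\}$. Therefore

$$\exp\sum_{i\le n}\Big[x_i-\frac{x_i^2}{2(1-b_k)}-E(x_i\mid\mathcal F_{i-1})\Big]$$

has mean at most one. By Markov's inequality, the $k$th bound fails with probability at most $2e^{-L}/(k^2+k)$. These probabilities sum to $2e^{-L}$.

Similarly, with $I_i=1\{|y_i|>R\}$, the variable $\exp\sum_i[(1-e^{-1})E(I_i\mid\mathcal F_{i-1})-I_i]$ has mean at most one. So the last bound in (4.4) fails with probability at most $e^{-L}$.

**Lemma 4.3:** Let $S$ be nondegenerate, and let $C$ have finite first and second moments $a_0,Q_0$. Put $\omega(R)=E\min(|C|^2,|C|^4/R^2)$. If $R\ge1$ and $\lambda+\omega(R)\le c$, then outside an event of probability at most $4e^{-L}+Kn^{-2}$ we have $\kappa_n\ge c$, and every admissible triple satisfies

$$|m-\mu|+|a-a_0|+|Q-Q_0|\le K\{\lambda+\omega(R)\}.$$

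**Proof:** We have $\mathbb P_n(v\cdot e)^2\ge\kappa_n|v|^2$ for vectors $v$, and $\mathbb P_n(e^TBe)^2\ge\kappa_n|B|^2$ for symmetric matrices $B$. Hence, for any two pairs,

$$|a-a'|+|Q-Q'|\le K\kappa_n^{-1}\max_{g\text{ basic}}|\mathbb P_n(g^{a,Q}-g^{a',Q'})|. \tag{4.5}$$

Let $V_i=\min(1,|C_i|^4/R^4)$, with average $\bar V$. Then $R^2EV_1\le\omega(R)$ and $Ee^{V_1}\le e^{2EV_1}$. So, except with probability $e^{-L}$,

$$R^2\bar V\le2\omega(R)+n^{-1/2}.$$

Work on the event where this bound, (4.4) and $\kappa_n\ge c$ all hold. We have $\rho\le2L/n+2\bar V$ and $\lambda\mathbb P_n\bar y^4\le R^2\bar V$. Hence $\beta+r_k\le K\{\lambda+\omega(R)\}$ for the basic functions. For these functions the effect of clipping is

$$|\mathbb Q_ng-\mathbb P_ng^{a_0,Q_0}|\le E[|C|^2;|C|>R]\le\omega(R).$$

Now (4.3), (4.4) and (4.5) bound $|a-a_0|+|Q-Q_0|$. The ratio (4.2) is Lipschitz near $(a_0,Q_0)$, which gives the bound for $m$. ∎

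**Lemma 4.4:** Let $S$ be nondegenerate and $E|C|^4<\infty$. Suppose that for some $\tau>0$ and every fixed $L\ge L_1$,

$$\limsup_{n\to\infty}P[\operatorname{diam}\mathcal C(n,L)>2\tau\lambda]\le4e^{-L}. \tag{4.6}$$

Let $j_0$ be the least positive integer such that $\tau^2L_j\le j$ for all $j\ge j_0$. Then $\limsup_{d\to0}d^2EN\le j_0+1$.

**Proof:** For $j\ge j_0$, (4.6) gives $\limsup_{d\to0}P[J>j]\le4e^{-L_j}$.

Since $\omega(R)\le K/R^2$, at stage $j$ we have $\lambda+\omega(R)\le KdL_j/\sqrt j$ and $R^2\ge\sqrt j/L_j$. By Lemma 4.3, $P[J>j]\le Kj^{-2}$ for all $j$ beyond a threshold not depending on $d$. We may therefore take upper limits term by term in

$$EJ\le j_0+\sum_{j\ge j_0}P[J>j].$$

The result follows because $\sum_j4e^{-L_j}\le1$. ∎

**Proof of Theorem 4.1:** If $\mathcal C(n,L)=\mathbb R$, it contains $\mu$. Otherwise, on the event (4.4), apply Lemma 4.2 to the realized values of $e_1,\dots,e_n$ and $\rho$. It produces an admissible triple with $m=\mu$. This proves (2.3) and part (i).

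For (ii), fix $d$. As $j\to\infty$ we have $\lambda\to0$ and $R\to\infty$, so $\omega(R)\to0$ by dominated convergence. Lemma 4.3 gives $P[J>j]=O(j^{-2})$.

For (iii), fix $L$ and let $n\to\infty$. Since $R^4=n/L^2$, we have $nP[|C|>R]\to0$. So with probability tending to one, no observation is clipped and $\beta\le Kn^{-1/2}$. For the basic functions, $\mathbb P_ng_k^2\le n^{-1}\sum_i(1+|C_i|^4)$, so also $r_k\le K\lambda$ with probability tending to one.

Subtract the inequalities (4.3) for two admissible triples, and use (4.5), (4.2) and Lemma 4.3. Outside an event of probability at most $4e^{-L}+o(1)$,

$$\text{admissible triples lie within }o(1)\text{ of }(\mu,a_0,Q_0)\text{ and within }K\lambda\text{ of each other.} \tag{4.7}$$

Here $K$ does not depend on $L$. Thus (4.6) holds with $\tau=K$, and Lemma 4.4 applies with $j_0\le K\log(1/\alpha)$. ∎

## 5. Asymptotic Efficiency at Normal Laws

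Let the true $\theta\in\Theta_p$ have $A\sim N(b,\Gamma)$, with $\Gamma$ positive definite, and $\varepsilon\sim N(0,\sigma^2)$. Procedures must still satisfy (2.2) on all of $\Theta_p$. Define

$$v(u)=u^T\Gamma u+\sigma^2,\qquad\chi(u)=\frac{\mathbf 1^T\Gamma u}{v(u)},\qquad I=2E\chi(U)^2,\qquad n^*=\frac{2\log(1/\alpha)}{Id^2}.$$

The function $\chi$ is bounded. Also $I>0$, because $\pi$ is not carried by a hyperplane.

**Theorem 5.1:** At every such $\theta$ the following hold.

i. Every family of guaranteed procedures satisfies $\displaystyle\liminf_{\alpha\to0}\liminf_{d\to0}EN/n^*\ge1$.

ii. The procedure of Section 4 satisfies $\displaystyle\limsup_{\alpha\to0}\limsup_{d\to0}EN/n^*\le1$.

**Proof:** *Part (i).* We use the classical change of measure argument. Let $P_h$ be the law of (2.1) with centre $\mu+h$, the same law of $A$, and errors $N(-h(1-ES),\sigma^2)$. Lemma 2.1 applies to $P_h$. Given $\mathbf X_{i-1}=\mu\mathbf 1+u$, the law of $X_i$ under $P_h$ is normal with mean $\mu+b\cdot u$ and variance $v(u-h\mathbf 1)$. Uniformly in $u$,

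$$t(u):=\log\frac{v(u-h\mathbf 1)}{v(u)}=-2h\chi(u)+O(h^2).$$

Write $t_i=t(\mathbf X_{i-1}-\mu\mathbf 1)$. Under $P_0$, the log likelihood ratio of $P_0$ to $P_h$ for $n$ observations is

$$\Lambda=\frac12\sum_{i=1}^n\big[t_i+Z_i^2(e^{-t_i}-1)\big],$$

where $Z_i$ is standard normal and independent of $\mathcal F_{i-1}$. The $i$th term has conditional mean $h^2\chi(\mathbf X_{i-1}-\mu\mathbf 1)^2+O(|h|^3)$ and conditional variance at most $Kh^2$.

Fix $0<\eta<1/2$, write $\ell=\log(1/\alpha)$, and take

$$h=\pm(1+\eta)d,\qquad n=\big\lfloor2(1-2\eta)\ell/(Ih^2)\big\rfloor.$$

By Lemma 2.2, the sum of the conditional means tends in probability to $(1-2\eta)\ell$ as $d\to0$. Chebyshev's inequality then gives

$$\limsup_{d\to0}P_0[\Lambda>(1-\eta)\ell]\le K/(\eta^2\ell).$$

By Lemma 2.1,

$$P_0[N\le n,\ |T-\mu-h|>d]\le\alpha e^{(1-\eta)\ell}+P_0[\Lambda>(1-\eta)\ell].$$

The interval $[T-d,T+d]$ must miss one of the two points $\mu+h$. Hence

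$$\limsup_{d\to0}P_0[N\le n]\le2\alpha^\eta+2K/(\eta^2\ell).$$

Use $EN\ge nP_0[N>n]$, and let $\alpha\to0$ and then $\eta\to0$.

*Part (ii).* The covariance matrix $\Sigma_0$ of $C$ is positive definite. For $e=\xi(x)/|\xi(x)|$ and $u=x-\mu\mathbf 1$, we have $\chi(u)=e^{(p+1)}\,o^T\Sigma_0e/e^T\Sigma_0e$. This expression is continuous on the sphere. So

$$g(e,y)=-\sqrt{2/I}\;\chi(u)\Big[\frac{(y-a_0\cdot e)^2}{e^T\Sigma_0e}-1\Big]$$

is a test function. Its second moment under the stationary law is $2$.

The triples satisfying (4.1) can be given coordinates $\vartheta=(m,a,G,s)$, where $G$ is the upper left $p\times p$ block of $\Sigma$ and $s=\xi_m^T\Sigma\xi_m$. Indeed (4.1) gives

$$\xi(x)^T\Sigma\,\xi(x)=(x-m\mathbf 1)^TG(x-m\mathbf 1)+s,$$

so the correspondence is polynomial in both directions. In these coordinates,

$$g^{a,Q}(e)=-\sqrt{2/I}\;\chi(u)\Big[\frac{(x-m\mathbf 1)^TG(x-m\mathbf 1)+s+\{(a-a_0)\cdot\xi(x)\}^2}{v(u)}-1\Big].$$

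Differentiate at the true point $(\mu,a_0,\Gamma,\sigma^2)$. The derivative in $m$ is $2\sqrt{2/I}\,\chi(u)^2$, and the derivative in $a$ is zero. The derivatives in $G$ and $s$ are bounded odd functions of $u$. Since the errors are symmetric, so is $U$. The gradient therefore has $\pi$-mean $(\sqrt{2I},0,0,0)$.

Fix a small $\eta>0$ and choose $k$ with $\|g_k-g\|\le\eta$. Fix $L$ and let $n\to\infty$. By Lemma 2.2 and the weak law for martingale differences with bounded variances, the following hold with probability tending to one:

- $\mathbb P_ng_k^2\le2+K\eta$;
- throughout any given shrinking neighbourhood of the true point, the gradient of $\vartheta\mapsto\mathbb P_ng_k^{a,Q}$ is within $K\eta$ of $(\sqrt{2I},0,0,0)$.

As in the proof of Theorem 4.1, we also have $\beta\le Kn^{-1/2}=K\lambda/\sqrt L$. So if $L$ exceeds a threshold depending on $\eta$, then $b_k\le\eta$ and

$$r_k+\beta\|g_k\|\le(2+K\eta)\lambda.$$

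Subtract the $k$th inequalities (4.3) for two admissible triples. By (4.7) and the mean value theorem, outside an event of probability at most $4e^{-L}+o(1)$,

$$\sqrt{2I}\,|m-m'|\le(4+K\eta)\lambda.$$

Thus, for small $\alpha$, (4.6) holds for all $L\ge L_1$ with $\tau=\sqrt{2/I}+K\eta$. In Lemma 4.4, $j_0\sim\tau^2\log(1/\alpha)$ as $\alpha\to0$. Letting $\eta\to0$ proves (ii). ∎

Since $z^2\sim2\log(1/\alpha)$, the quantity $1/I$ takes the place of the variance in the classical formula $z^2\sigma^2/d^2$. Here $I$ is the information about $\mu$ carried by the conditional variance alone. The conditional mean contributes nothing to the leading term once a guarantee is required.

For $p=1$, write $\gamma=\Gamma$. The asymptotic variance of the sample mean, given in (4.2.12) of Jacob (1998), is

$$\frac{\sigma^2}{1-b^2-\gamma}\cdot\frac{1+b}{1-b}.$$

It diverges as $b^2+\gamma\uparrow1$, whereas $1/I$ is finite throughout the larger region $E|A|<1$, $\gamma>0$. In the other direction, $1/I\sim\sigma^2(1-b^2)/(2\gamma^2)$ as $\gamma\to0$. This measures the approach to the impossible case of Theorem 2.1.

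We close with the limits of these results. The guarantees depend on the centred form (2.1) and on the independence in a3). The procedures have not been tuned for small samples, and (3.2) requires an optimization over distributions. For $p\ge2$ we have not settled whether stopping is always possible when $S$ is nondegenerate but $A$ or $\varepsilon$ has infinite variance.
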